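# The Defence–Learning Gap: Detecting Backdoors in Classes That Cannot Be Learned

Claude

*Autonomous unpublished manuscript*

## Abstract

A defender who can learn a function class can also detect randomly triggered backdoors in it. Christiano, Hilton, Lecomte and Xu asked for a natural class that can be defended efficiently under every input distribution although it cannot be learned efficiently. They also conjectured that one-way functions suffice for some efficiently evaluatable class of this kind. We answer the first question with Boolean combinations of binomial equations over a group of prime order. Under the decisional Diffie–Hellman assumption, this class is learnable in one variable, defendable but not learnable in two, and not defendable in three. The defence only counts examples that share an activation pattern with the input. For the conjecture, we find a threshold at half-exponential security. Above it, and in particular for subexponentially secure one-way functions, the conjectured class exists. Below it, there is an oracle relative to which one-way functions exist and every evaluatable, efficiently defendable class is efficiently learnable. The conjecture is therefore true under standard strengthenings of its hypothesis, but in its literal form it has no relativising proof.

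## 1 Introduction

Many users of machine learning run models that someone else has trained. The supplier can alter such a model so that it behaves normally on almost all inputs and misbehaves on a trigger. Retraining from scratch avoids this risk, but it also removes the reason for outsourcing. A basic question is therefore whether checking a model can be much easier than learning one.

Deciding whether a model contains a backdoor at all can be infeasible, even with access to its weights (Goldwasser et al., 2022; Kalavasis et al., 2024; Bogdanov et al., 2026; Choudhary et al., 2026). Christiano et al. (2025) study a more tractable task. The trigger is drawn at random from the input distribution, and the defender must recognise it when it arrives. They prove that efficient PAC learning gives an efficient defence, and that the converse fails in the random oracle model.

Their counterexample consists of random functions, and its defence is trivial because the attacker has essentially no valid move. They describe finding a natural counterexample as a "central challenge" (Section 7). They also conjecture that one-way functions give a counterexample that can be evaluated in polynomial time without an oracle (Conjecture 5.4). To our knowledge, both problems have remained open.

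**Contributions.** We work in their model, in which the attacker chooses the input distribution.

- We give an **activation test that defends every Boolean function of near-disjoint features**, with no computational assumption (Theorem 3.2).
- We deduce that **Boolean combinations of binomial equations in two variables are defendable but not learnable** under the decisional Diffie–Hellman assumption. No other number of variables gives a separation (Theorem 3.5).
- We **prove the conjecture for one-way functions with more than half-exponential security**. We also prove it for ordinary one-way functions that are injective, or are accompanied by a standard circuit lower bound (Theorem 4.1).
- We construct an **oracle relative to which the conjecture is false**, for every security level below half-exponential (Theorem 5.1).

We do not decide the literal conjecture, with a uniform evaluator and only polynomial security, in the unrelativised world. Our results show that a proof cannot relativise, and that a disproof would refute standard assumptions.

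## 2 Related Work

The closest work is Christiano et al. (2025). Besides the results above, they show that circuits are not efficiently defendable under obfuscation assumptions, and give a very fast defence for decision trees on uniform inputs. Goldwasser et al. (2025) remove backdoors by random self-reduction, under structural assumptions on the population. Our defence instead covers all input distributions, for a class with no polynomial-time learner. Like the decision-tree defence and the activation clustering of Chen et al. (2018), it looks for unusual internal states. Its analysis is a leave-one-out argument in the style of Haussler et al. (1994).

Our hardness proofs follow Kearns and Valiant (1994), including their device of writing public information into the examples. The attack in three variables uses the two-exponent keys of Cramer and Shoup (1998). The construction from one-way functions uses the commitment of Naor (1991). Barak et al. (2007) removed its random first message using hardness against nondeterministic circuits, whereas we use a truth table that is hard for ordinary circuits. Mahmoody and Pass (2012) separate non-interactive commitments from one-way functions by fixing a few entries of a random oracle. We use that idea, together with certificate searches of the kind in Blum and Impagliazzo (1987) and Brakerski et al. (2011), and the reduction from learning to refutation of Vadhan (2017). The additional step here is to plant many backdoors at once, and to turn the correctness of an arbitrary randomised defender into an edge count on the hypercube. Half-exponential growth is familiar from circuit lower bounds (Miltersen et al., 1999).

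## 3 Backdoor Game Model

**Classes and defenders.** A *class* assigns a function $f_K:\{0,1\}^n\to\{0,1\}$ to each $n$ and each $K\in\{0,1\}^{R(n)}$, where $R$ is a polynomial. It is *evaluatable* if a single deterministic polynomial-time algorithm computes $f_K(x)$ from $(K,x)$.

In the game of Christiano et al. (2025), the attacker chooses $K$ and a distribution $D$. A trigger $x^*\sim D$ is drawn, and the attacker then chooses $K^*$. This choice is *valid* if

$$\Pr_{x\sim D}[f_{K^*}(x)\ne f_K(x)]\le\varepsilon\qquad\text{and}\qquad f_{K^*}(x^*)\ne f_K(x^*).$$

With equal probability, the defender receives either $(K,x)$ with $x\sim D$, or $(K^*,x^*)$. It may draw examples from $D$, labelled by the function it received. Its *loss* is

$$\tfrac12\Pr[(K,x)\text{ is rejected}]+\tfrac12\Pr[K^*\text{ is valid and }(K^*,x^*)\text{ is accepted}].$$

The attacker is computationally unbounded. A class is *efficiently defendable* if there are a polynomial $p$ and a randomised algorithm, running in time $\mathrm{poly}(n,1/\delta)$, whose loss is at most $\delta$ against every attacker whenever $\varepsilon<1/p(n,1/\delta)$.

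*Efficiently learnable* means distribution-free PAC learnable in polynomial time, with arbitrary efficiently evaluatable hypotheses. A *separating class* is evaluatable and efficiently defendable, but not efficiently learnable.

### 3.1 Near-disjoint feature model

Let $\mathcal L$ be a family of subsets of $\{0,1\}^n$, called *features*. Each feature is named by a string, from which membership can be decided in polynomial time.

**Assumption 3.1 (Near-disjoint features).** Any two distinct sets in $\mathcal L$ have at most $t$ points in common, where $t\ge1$.

A model consists of features $L_1,\dots,L_m$ and a Boolean circuit $\Phi$, and computes

$$f(x)=\Phi\big(\mathbf 1[x\in L_1],\dots,\mathbf 1[x\in L_m]\big).$$

The vector of $m$ indicators is the *pattern* of $x$. When inserting a backdoor, the attacker may replace the circuit and all the features.

The *activation test* draws $M$ examples. It accepts its input if that input occurs among the examples, or if more than $r$ distinct examples have the same pattern as the input. Patterns are computed in the model that the defender received.

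**Theorem 3.2 (Defence by activation counting).** Under Assumption 3.1, let $b\ge2$ be an integer, $r=5tmb^2$ and $M=5tm^2b^3-1$. Against every attacker, the activation test has loss at most

$$\frac4b+\frac{M\varepsilon}{2}.$$

In particular, the class is efficiently defendable when $t$ and $m$ are polynomial in $n$.

**Remark 3.3 (Why distinct examples are counted).** A malicious feature can contain both the trigger and one very frequent input. Counting distinct points stops that input from making the feature look well supported.

### 3.2 Binomial equations

Let $G=G_n$ be a cyclic group of prime order $q=n^{\omega(1)}$ with generator $g$. Its description and operations are computable in polynomial time, and its elements have unique, efficiently recognisable encodings. For fixed $d$, a *binomial equation* is

$$x_1^{a_1}\cdots x_d^{a_d}=c,\qquad a\in\mathbb Z_q^d\setminus\{0\},\quad c\in G.$$

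Let $\mathcal B_d$ consist of Boolean circuits of size at most $n$ applied to the truth values of $n$ such equations. Points of $G^d$ are encoded as $n$-bit strings. Malformed inputs satisfy no equation, and malformed representations compute zero.

**Assumption 3.4 (Decisional Diffie–Hellman).** For independent uniform $a,u,v\in\mathbb Z_q$, no randomised polynomial-time algorithm distinguishes $(g^a,g^u,g^{au})$ from $(g^a,g^u,g^v)$ with non-negligible advantage.

**Theorem 3.5 (A natural separating class).**

1. $\mathcal B_1$ is efficiently learnable.
2. $\mathcal B_2$ is efficiently defendable. Under Assumption 3.4 it is not efficiently learnable.
3. Under Assumption 3.4, $\mathcal B_d$ is not efficiently defendable for any $d\ge3$.

**Remark 3.6 (The defence is not vacuous).** The definition of $\mathcal B_2$ involves no cryptographic construction. Its members are the subsets of $G^2$ described by small quantifier-free conditions in the language of groups. It also admits backdoors at every trigger. If $D$ is uniform and $f=0$, the equation $x_1=x_1^*$ is valid with $\varepsilon=1/q$.

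**Remark 3.7 (Sampled groups).** Assumption 3.4 is often stated for the quadratic residues modulo a random safe prime. To cover this case, include the modulus in each input and each equation, and require the two to agree. Equations with different moduli then have disjoint solution sets, and the proofs are unchanged.

## 4 Separation from One-Way Functions

Throughout, one-way functions are secure against polynomial-size circuits. A *security bound* is a strictly increasing, superpolynomial function $S:\mathbb N\to\mathbb N$ such that $S(k)$ is computable in time $\mathrm{poly}(S(k))$. Real arguments are rounded down. A one-way function is *$S$-secure* if, for all large $k$, circuits of size $S(k)$ invert it on a uniform $k$-bit input with probability at most $1/S(k)$.

We say that $S$ is

- *above half-exponential* if, for every $\gamma>0$, we have $S\big(S(k^\gamma)^\gamma\big)\ge2^k$ for all large $k$;
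- *below half-exponential* if $S(S(k))=2^{o(k)}$.

Growth $2^{k^\alpha}$ is above half-exponential for every $\alpha>0$, and growth $k^{\log k}$ is below it. Up to polynomial changes in the argument and value of $S$, both conditions compare $S(S(k))$ with $2^k$.

**Theorem 4.1 (Separation above the threshold).** A separating class exists under each of the following hypotheses.

1. There is an $S$-secure one-way function with $S$ above half-exponential.
2. There is a one-way function, and some language in $\mathsf E=\mathsf{DTIME}(2^{O(k)})$ requires circuits of size $2^{\Omega(k)}$ at all large lengths.
3. There is an injective one-way function.

Any one-way function suffices if the evaluator may take polynomial advice. In every case the class remains unlearnable when the learner has polynomial advice.

**Remark 4.2 (Origin of the threshold).** The first case uses security twice. At length $k\approx\frac13\log n$, it gives a truth table that can be computed in polynomial time and has circuit complexity roughly $S(k)$. This table makes commitments with keys of length roughly $S(k)$ binding. Those keys resist a learner for time roughly $S(S(k))$, which must exceed every polynomial in $n$.

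The circuit lower bound in the second case is the usual assumption for derandomising $\mathsf{BPP}$ (Impagliazzo and Wigderson, 1997).

## 5 Collapse Relative to an Oracle

The proof of Theorem 4.1 relativises. The next result shows that, for such proofs, its demand for more than polynomial security cannot simply be dropped. Evaluators, defenders, learners, hypotheses and inverters all have access to the oracle.

**Theorem 5.1 (No separation below the threshold).** Let $S$ be any security bound below half-exponential. There is an oracle relative to which

1. an $S$-secure one-way function exists; and
2. an evaluatable class is efficiently defendable if and only if it is efficiently learnable.

**Remark 5.2 (How a defender yields a learner).** Given labelled points, repeatedly guess a model and oracle answers that would explain the labels, and then check those answers. Each oracle entry is guessed wrongly at most once. A labelling that survives many rounds can therefore be made realisable by a small random change of the oracle, which an unrelated computation is unlikely to notice. If most labellings survived, we could plant one of them together with most of its single-label flips, and so defeat the defender. Hence a constant fraction of labellings must be eliminated, while the true labelling always survives. This is enough to learn.

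## 6 Conclusion

- **Algorithmic takeaway.** When features have small overlaps, inspecting activations detects random triggers under every distribution, even if finding those features from data is infeasible.
- **Complexity takeaway.** Subexponentially secure one-way functions separate defence from learning. Ordinary one-way functions cannot do so by a relativising argument.

Our natural separating class is algebraic, and we make no claim about neural networks. Theorem 3.5 also shows that the separation is delicate, since one additional variable destroys it. It remains open whether a non-relativising argument proves the literal conjecture, and what happens for security bounds that satisfy neither of our two growth conditions.

## 7 Broader Impact

These results identify a setting in which a user can check a supplied model without being able to train it. The guarantee concerns randomly drawn triggers and requires samples from the deployment distribution, so it should not be read as protection against triggers chosen by the supplier. The attacks in this paper serve as impossibility proofs and do not target deployed systems.

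## A Defence and Separation Proofs

### A.1 Activation Counting

**Theorem 3.2 (restated).** With $r=5tmb^2$ and $M=5tm^2b^3-1$, the activation test has loss at most $4/b+M\varepsilon/2$.

*Proof.* Put $H=M+1=bmr$. Fix the original model $f$ and a set $V$ of at most $H$ points. Call $L\in\mathcal L$ *rich* if $|L\cap V|>r$. Features are compared as sets, so different names for the same set count once.

**There are at most $2bm$ rich features.** Otherwise take $j=2bm+1$ of them. Since $r\ge2tbm$, inclusion–exclusion gives

$$H\ge jr-t\binom j2=j(r-tbm)\ge jr/2>H,$$

a contradiction.

**Few points are exceptional.** Let $U$ be the set of points of $V$ that lie in no rich feature. Call $x\in V$ *exceptional* if at least one of the following holds:

- (a) $x$ lies in two distinct features, each of which is rich or belongs to $f$;
- (b) $x$ lies in a feature of $f$ that is not rich;
- (c) $x\in U$ and $|U|\le2mr+1$.

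This definition depends only on $V$ and $f$. The number of exceptional points is at most

$$\tfrac t2(3bm)^2+mr+(2mr+1)\le4mr,$$

because $\frac92tb^2m^2+1\le5tb^2m^2=mr$.

**An accepted backdoor must be exceptional.** Suppose that $x\in V$ is not exceptional. Let $f^*$ be a model that agrees with $f$ on $V\setminus\{x\}$, and suppose that more than $r$ points of $V\setminus\{x\}$ share the $f^*$-pattern of $x$. Then every feature of $f^*$ containing $x$ is rich. We find $z\in V\setminus\{x\}$ with the same pattern as $x$ in both models.

First suppose that $x$ lies in a rich feature $L$. Since (a) fails, no other feature of $f$ or $f^*$ contains $x$. These other features cover at most $2mt$ points of $L$, whereas $|L\cap V|>r\ge2mt+1$. Choose $z\in(L\cap V)\setminus\{x\}$ outside all of them.

Now suppose that $x\in U$. No feature of $f^*$ contains $x$, and no feature of $f$ does either, since (b) fails. Every feature contains at most $r$ points of $U$. Since (c) fails, $|U|>2mr+1$. Choose $z\in U\setminus\{x\}$ outside all features of both models.

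In both cases,

$$f^*(x)=f^*(z)=f(z)=f(x).$$

**Few clean points are rejected.** Call $x\in V$ *rare* if at most $r$ other points of $V$ share its $f$-pattern. At most $tm^2/2$ points lie in two distinct features of $f$. The remaining points have at most $m+1$ patterns. The number of rare points is therefore at most

$$tm^2/2+(m+1)(r+1)\le4mr.$$

**Averaging.** Let $x_0$ be the defender's input, let $x_1,\dots,x_M$ be its examples, and put $V=\{x_0,\dots,x_M\}$. In both branches of the game these $H$ draws are independent with law $D$. By exchangeability, the probability that $x_0$ occurs exactly once and is rare is at most $4mr/H=4/b$. The same bound holds with "exceptional" in place of "rare".

A clean input is rejected only if it occurs once and is rare. In the other branch, $f^*$ is chosen independently of the examples. The probability that it is valid and disagrees with $f$ on some example is at most $M\varepsilon$. Outside this event, a valid trigger occurs once, and it is accepted only if it is exceptional. The loss is thus at most $\frac12\cdot\frac4b+\frac12\left(\frac4b+M\varepsilon\right)$.

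Taking $b=\lceil8/\delta\rceil$ and $\varepsilon\le\delta/M$ gives efficient defendability. ∎

### A.2 Binomial Equations

**Theorem 3.5 (restated).** Under Assumption 3.4, $\mathcal B_1$ is learnable, $\mathcal B_2$ is a separating class, and $\mathcal B_d$ is not efficiently defendable for $d\ge3$. The positive statements need no assumption.

*Proof.* **One variable.** Each equation has one solution, so every target is constant outside at most $n$ points. A consistent hypothesis of this form is found by trying both constants. There are $2^{O(n^2)}$ such hypotheses, so a union bound shows that polynomially many examples suffice.

**Two variables.** Under discrete logarithms, the solutions of an equation form an affine line in $\mathbb Z_q^2$. Since $q$ is prime, distinct lines meet in at most one point. Theorem 3.2 applies with $t=1$. The defender only evaluates equations and never computes a logarithm.

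Suppose that $\mathcal B_2$ has an efficient learner. Given a challenge $(g^a,X,Y)$, consider the target $\mathbf 1[x_1^ax_2^{-1}=1]$. Let $D$ be the equal mixture of $(g^\rho,g^{a\rho})$, for uniform $\rho$, and a uniform point of $G^2$. We can sample both components. Labelling them $1$ and $0$ respectively is wrong with probability at most $1/q$ per example.

Run the learner with error and failure probability $1/10$. Its hypothesis $h$ has expected error at most $1/5+o(1)$. Every $h$ satisfies

$$\Pr_\rho[h(g^\rho,g^{a\rho})=1]-\Pr_{x\in G^2}[h(x)=1]\ge1-2\,\mathrm{err}_D(h)-1/q.$$

Hence $h(X,Y)$ distinguishes the two kinds of challenge with advantage at least $3/5-o(1)$, contradicting Assumption 3.4.

**Three or more variables.** Fix all coordinates after the third. For $\kappa\in\mathbb Z_q^2$, let

$$f_\kappa(x)=\mathbf 1[x_1^{\kappa_1}x_2^{\kappa_2}x_3^{-1}=1].$$

Let $D_{a,s}$ be the equal mixture of $(g^\rho,g^{a\rho},g^{s\rho})$ and a uniform point of $G^3$. Suppose that an efficient defender exists. Run it with $\delta=1/5$ and an admissible inverse-polynomial $\varepsilon$, so that $\varepsilon\ge1/q$ for large $n$.

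Given a challenge $(g^a,X,Y)$, choose $\kappa$ uniformly. Run the defender on $f_\kappa$ and the input $(X,Y,X^{\kappa_1}Y^{\kappa_2})$, with examples from $D_{a,\kappa_1+a\kappa_2}$. All of this is efficient given $g^a$ and $\kappa$. Let $\alpha_1$ and $\alpha_0$ be the acceptance probabilities for Diffie–Hellman and uniform challenges. By Assumption 3.4, $|\alpha_1-\alpha_0|=o(1)$.

The attacker chooses $a$ and $\kappa$ uniformly, sets $s=\kappa_1+a\kappa_2$, and plays $f_\kappa$ and $D_{a,s}$. The first component of the mixture alone makes the probability of rejecting a clean input at least $(1-\alpha_1)/2$.

For a trigger $(g^u,g^v,g^w)$ with $v\ne au$, the attacker chooses the unique $\kappa^*$ satisfying

$$\kappa_1^*+a\kappa_2^*=s,\qquad u\kappa_1^*+v\kappa_2^*=w.$$

For other triggers it keeps $\kappa$. The two functions agree on the first component, and each has density $1/q$ on the second. Their distance is therefore at most $1/q$.

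Condition on the trigger coming from the uniform component. Except with probability $2/q$, we have $v\ne au$ and $f_\kappa(x^*)=0$, and then the backdoor is valid. Given $(a,u,v)$ with $v\ne au$, the pair $(s,w)$ is uniform, so $\kappa^*$ is uniform. The defender's view is then exactly its view in the experiment above with challenge $(g^a,g^u,g^v)$. It follows that the average loss is at least

$$\tfrac14(1-\alpha_1)+\tfrac14(\alpha_0-2/q)=\tfrac14-o(1).$$

For large $n$, some fixed $(a,\kappa)$ gives loss above $1/5$, a contradiction. ∎

### A.3 Separation from One-Way Functions

We use the following consequence of Håstad et al. (1999) and Goldreich et al. (1986). A one-way function gives a polynomial-time family $F_s:\{0,1\}^\lambda\to\{0,1\}$, $s\in\{0,1\}^\lambda$, that polynomial-size circuits with oracle access distinguish from a random function with only negligible advantage. The reductions lose only polynomial factors. So if the one-way function is $S$-secure, there is a rational $\gamma\in(0,1)$ such that, for large $\lambda$, circuits of size $S_1(\lambda):=S(\lambda^\gamma)^\gamma$ have advantage at most $1/S_1(\lambda)$.

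**Theorem 4.1 (restated).** Each of the three hypotheses gives a separating class. With advice for the evaluator, any one-way function does.

*Proof.* Fix an integer $C\ge1$ such that $F_s\oplus F_{s'}$ has circuits of size $\lambda^C$ for all keys of length $\lambda\ge2$. Shorter inputs to $F_s$ are padded with zeros. We work with large $n$, and let the class contain only the zero function at the remaining lengths.

**Parameters.** Put $k=\lfloor(\log_2n)/3\rfloor$. Except in the injective case, we choose a key length $\lambda=\lambda(n)$ and a truth table $\tau:\{0,1\}^{k+1}\to\{0,1\}$ with three properties:

- (P1) $k+1\le\lambda\le n^{1/3}$, and $2^{-\lambda}$ is negligible in $n$;
- (P2) $\tau$ has no circuit of size $\lambda^C$;
- (P3) circuits of size $\mathrm{poly}(n)$ have advantage negligible in $n$ against $F$ at key length $\lambda$.

Under hypothesis 1, let $\tau$ indicate the set

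$$\{(F_s(1),\dots,F_s(k+1)):s\in\{0,1\}^k\},$$

and put $\lambda=\lfloor S_1(k)^{1/(2C)}\rfloor$. This set has density at most $1/2$. A circuit for $\tau$ therefore gives a distinguisher with advantage at least $1/2$ at key length $k$, at an additional cost of $\mathrm{poly}(k)$. Since $S_1$ is superpolynomial, (P2) follows.

Every function of $k+1$ bits has circuits of size $O(2^k)$, so the same argument shows that $S_1(k)=O(2^k)$. Thus $k^{\omega(1)}\le\lambda\le O(2^{k/2})$, which gives (P1). Both $\lambda$ and $\tau$ are computable in time $\mathrm{poly}(n)$.

For (P3), take $0<\beta<\gamma^2/(2C)$, so that also $2\beta\le\gamma$. For large $k$ we have $\lambda^\gamma\ge S(k^{2\beta})^\beta$. The growth hypothesis, applied at $k^2$, gives

$$S_1(\lambda)\ge S\big(S(k^{2\beta})^\beta\big)^\gamma\ge2^{\gamma k^2}=n^{\omega(1)}.$$

Under hypothesis 2, let $\tau$ be the truth table of the hard language at length $k+1$, and put $\lambda=\lfloor n^\beta\rfloor$ for a small rational $\beta>0$. The table is computable in polynomial time, and (P1)–(P3) hold. If advice is allowed, use the same $\lambda$ and supply a table of maximum circuit complexity as advice.

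**The class.** A representation is $K=(w,s_1,\dots,s_\lambda)$, where each entry has $\lambda$ bits. Its *tag* $c_K$ is the array

$$c_K(i,v)=F_{s_i}(v)\oplus w_i\tau(v),\qquad i\in[\lambda],\quad v\in\{0,1\}^{k+1}.$$

Let $f_K$ indicate the set

$$L_K=\{(c_K,z):z\in\{0,1\}^\lambda,\ F_w(z)=1\},$$

with points padded by zeros to length $n$. They fit by (P1).

**Defence.** Suppose that $c_K=c_{K'}$ and $w_i\ne w_i'$ for some $i$. Then $\tau=F_{s_i}\oplus F_{s_i'}$ on $\{0,1\}^{k+1}$, contradicting (P2). The tag therefore determines $w$, and any two sets $L_K$ are equal or disjoint. Theorem 3.2 applies with $m=t=1$.

**Hardness.** Choose $K$ uniformly, and let $D$ be the law of $(c_K,z)$ for uniform $z$. An efficient learner, with or without advice, would predict the label of a fresh point with probability at least $4/5$. This experiment has size $\mathrm{poly}(n)$.

By (P3), we may replace $F_{s_1},\dots,F_{s_\lambda}$, one at a time, by independent random functions, with a negligible total change in this probability. The tag is now uniform and independent of $w$, so we may replace $F_w$ as well. The fresh label is then an independent bit unless its point occurred in training. The success probability is at most $1/2+\mathrm{poly}(n)2^{-\lambda}$, a contradiction.

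**The injective case.** Let $h$ be the injective one-way function, and put $\lambda=\lfloor n^\beta\rfloor$ for small $\beta$. Add strings $v_1,\dots,v_\lambda\in\{0,1\}^\lambda$ to the representation, and use the standard commitment

$$c_K=\big(h(s_i),\ v_i,\ \langle s_i,v_i\rangle\oplus w_i\big)_{i\le\lambda}.$$

By injectivity, the tag determines $w$, so the defence is unchanged. By Goldreich and Levin (1989), $\langle s_i,v_i\rangle\bmod2$ is indistinguishable from a uniform bit given $(h(s_i),v_i)$. Replacing these bits makes the tag independent of $w$, and the hardness proof finishes as before. ∎

## B Oracle Proofs

Fix a security bound $S$ below half-exponential. For a set $A\subseteq\{0,1\}^*$, define a *helper* oracle $H^A$. On a query $\langle P,w,1^s\rangle$, it reports whether the deterministic oracle machine $P$ accepts $w$ within space $s$ when its oracle is

$$\{z\in A:S(|z|)\le s\}.$$

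Write $\widehat A=(A,H^A)$. The oracle of Theorem 5.1 will have this form. The size of an oracle circuit counts wires, so it bounds the length of every query.

### B.1 One-Wayness under Sparse Changes

Define $h_k^A:\{0,1\}^k\to\{0,1\}^k$ by letting the $i$th bit of $h_k^A(x)$ indicate whether the concatenation $xe_i$ lies in $A$. Here $e_i$ is the $i$th unit vector of length $k$. This function depends only on strings of length $2k$.

**Lemma B.1 (Robust one-wayness).** There is a set $B$ with the following property. If $A$ differs from $B$ on at most $S(m)$ strings of each length $m$, then $h^A$ is $S$-secure relative to $\widehat A$.

*Proof.* Choose $B$ uniformly at random. We use the standard multi-instance argument (see Impagliazzo, 2011). Fix $k$ and condition on $B$ at all lengths other than $2k$. Then $h=h_k^B$ is a uniformly random function.

Consider a deterministic algorithm that receives $h(x)$ and makes at most $q$ queries to $h$. It *succeeds* if it queries a preimage of its input. Let $p(h)$ be its probability of success for uniform $x$. Run it on $j$ independent challenges in turn, and reveal each challenge point afterwards. At every stage at most $j(q+1)$ values of $h$ are known.

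To generate the next challenge, take a random completion $h'$ of the known values, together with independent uniform $x$ and $y$. If the value at $x$ is not yet known, change it to $y$. Success requires at least one of four events:

- the value at $x$ is already known;
- $y$ is one of the known values;
- the run on input $y$ with oracle $h'$ queries $x$;
- a new query in that run returns $y$.

Conditional on the past, their total probability is at most $\eta:=4j(q+1)2^{-k}$. Hence $\mathbb E\,p(h)^j\le\eta^j$, and Markov's inequality gives

$$\Pr[p(h)>2\eta]\le2^{-j}.\tag{1}$$

Now consider all algorithms specified by

- an oracle circuit of size at most $S(k)$;
- a list of at most $S(m)$ strings of each length $m\le S(k)$;
- a list of at most $S(2k)$ candidate preimages.

Such an algorithm simulates the circuit relative to $\widehat A$, where $A$ is $B$ with the listed strings flipped. It then queries $h$ at the circuit's output and at every candidate. The circuit's helper queries depend only on lengths at most $k$, so they need no queries to $h$.

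Since $2k\le S(k)\le S(S(k))=2^{o(k)}$ for large $k$, there are $2^{2^{o(k)}}$ such algorithms, and each makes $q=2^{o(k)}$ queries. Apply (1) with $j=\lceil2^{k/4}\rceil$, a union bound, and the Borel–Cantelli lemma. We obtain a set $B$ such that, for all large $k$, every one of these algorithms succeeds with probability at most $2^{-k/2}$.

Finally, take $A$ as in the statement and an inverting circuit of size $S(k)$. The set $X=\{x:h_k^A(x)\ne h(x)\}$ has at most $S(2k)$ elements. For each $x'\in X$, list an $h$-preimage of $h_k^A(x')$ as a candidate, if one exists. Whenever the circuit inverts $h_k^A(x)$ for $x\notin X$, either its output or a candidate is an $h$-preimage of $h(x)$. Its success probability is therefore at most

$$2^{-k/2}+S(2k)2^{-k}\le1/S(k)$$

for large $k$. ∎

### B.2 Planting Many Backdoors

Fix a set $A$, an input length $n$, an integer $N\ge1$, an oracle evaluator $\mathsf M$ and an oracle defender $\Delta$. Run $\Delta$ with $\varepsilon=1/N$ and $\delta=1/4$. Suppose that both machines stop within $T\ge1$ steps, whatever the oracle.

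Choose $\ell$ with $S(\ell+1)>T$. Call a string *short* if its length is at most $\ell$, and *long* otherwise. Changing $A$ on long strings does not affect the answer to any helper query made by $\mathsf M$ or $\Delta$.

Fix points $x_1,\dots,x_N\in\{0,1\}^n$, with repetitions allowed. A *certificate* for $y\in\{0,1\}^N$ is a pair $c=(K,\pi)$, where $\pi$ assigns bits to some long strings, with the following property. Run $\mathsf M$ on $(K,x_1),\dots,(K,x_N)$, answering long queries to $A$ by $\pi$ and all other queries truthfully. Then the outputs are $y$, and the long strings queried are exactly $\operatorname{dom}\pi$. In particular, $|\operatorname{dom}\pi|\le NT$.

The *survival test* for $y$ starts with an empty record of answers and performs $Q=24N^3T$ rounds:

1. Find the lexicographically first certificate for $y$ that does not contradict the record. If there is none, reject.
2. Query $A$ on the domain of that certificate, and add the true answers to the record.

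It accepts if all $Q$ rounds are completed.

**Lemma B.2 (Few labellings survive).** The test accepts every labelling computed by some $f_K$ relative to $\widehat A$. Suppose also that $\Delta$ has loss at most $1/4$ at length $n$, against every attacker, relative to every $\widehat{A'}$ obtained by flipping at most $2N^2T$ long strings of $A$. Then the test accepts at most $\frac45\,2^N$ labellings.

*Proof.* A realised labelling has a truthful certificate, which never contradicts the record. This proves the first statement.

Let $Y$ be the set of accepted labellings. For $y\in Y$, let $\mu_y$ be the law of the certificate found in a uniformly random round. For $c=(K,\pi)$, let $Z(c)$ be the set of strings on which $\pi$ disagrees with $A$. Once a string has been queried, every later certificate is truthful about it. Hence, for every string $z$,

$$\Pr_{c\sim\mu_y}[z\in Z(c)]\le1/Q.\tag{2}$$

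Let $A_c$ be $A$ flipped on $Z(c)$. Define $a(y,j)$ to be the probability that $\Delta$ accepts $(K,x_j)$ when $c=(K,\pi)\sim\mu_y$, the oracle is $\widehat{A_c}$, and the examples are drawn uniformly from the list $(x_i,y_i)_{i\le N}$.

Write $y^j$ for $y$ with bit $j$ flipped, and put $J(y)=\{j:y^j\in Y\}$. We claim that every $y\in Y$ satisfies

$$\sum_{j=1}^N\big(1-a(y,j)\big)+\sum_{j\in J(y)}a(y^j,j)\le\frac{3N}4.\tag{3}$$

**The planted attack.** Draw $c_0\sim\mu_y$ and $c_j\sim\mu_{y^j}$ for $j\in J(y)$, all independently, and write $c_i=(K_i,\pi_i)$. Let $A'$ be $A$ flipped on $\bigcup_iZ(c_i)$. This changes at most $(N+1)NT\le2N^2T$ long strings.

Let $\mathcal G$ be the event that $Z(c_i)\cap\operatorname{dom}\pi_{i'}=\varnothing$ whenever $i\ne i'$. By independence and (2),

$$\Pr[\mathcal G\text{ fails}]\le(N+1)N\cdot NT/Q\le2N^3T/Q.$$

On $\mathcal G$, the set $A'$ agrees with every $\pi_i$. Relative to $\widehat{A'}$, the model $K_0$ then has labels $y$, and $K_j$ has labels $y^j$.

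If $j\in J(y)$, the point $x_j$ occurs only once in the list, since both $y$ and $y^j$ have certificates. Consider the attacker who plays $K_0$ and the uniform distribution on the list, answers the trigger $x_j$ with $K_j$ for $j\in J(y)$, and otherwise keeps $K_0$. On $\mathcal G$, each $K_j$ is valid with $\varepsilon=1/N$.

Let $\Sigma$ be the left side of (3) with the drawn certificates held fixed and every run of $\Delta$ given the common oracle $\widehat{A'}$. On $\mathcal G$, the loss against this attacker is $\Sigma/(2N)$, so $\Sigma\le N/2$. Always $\Sigma\le2N$. Therefore

$$\mathbb E\,\Sigma\le N/2+4N^4T/Q.$$

**Removing the other changes.** Consider one of the at most $2N$ runs in $\Sigma$, with model $K_i$. Couple it to the run with oracle $\widehat{A_{c_i}}$ by using the same coins and examples. The runs agree unless the latter queries a string in $Z(c_{i'})$ for some $i'\ne i$. That run is independent of the other certificates. By (2), this event has probability at most $NT/Q$. The left side of (3) is thus at most

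$$\frac N2+\frac{4N^4T+2N^2T}{Q}\le\frac{3N}4,$$

as claimed.

**Counting edges.** Sum (3) over $y\in Y$. The map $(y,j)\mapsto(y^j,j)$ is an involution on pairs with $y\in Y$ and $j\in J(y)$. The second sum therefore becomes $\sum_{y\in Y}\sum_{j\in J(y)}a(y,j)$. Discarding the nonnegative terms with $j\notin J(y)$ from the first sum gives

$$\sum_{y\in Y}|J(y)|\le\tfrac34N|Y|.$$

At least $N|Y|/4$ edges of the hypercube join $Y$ to its complement. There are at most $N(2^N-|Y|)$ such edges. Hence $|Y|\le\frac45\,2^N$. ∎

### B.3 From Refutation to Learning

The next lemma is the reduction of Vadhan (2017). We include the proof to show that it relativises.

**Lemma B.3 (Learning from a test).** Let $N$ be a polynomial. Suppose that, for every list of $N(n)$ points, a deterministic polynomial-time test accepts every labelling realised by the class, and accepts at most a fraction $4/5$ of all labellings. Then the class is efficiently learnable.

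*Proof.* Draw $N$ independent points from $D$. Let $P_i$ be the probability of acceptance when the first $i$ labels are true and the others are uniform. Then $P_N-P_0\ge1/5$.

Choose $i\in[N]$ and a bit $\sigma$ uniformly. Fill the positions before $i$ with correctly labelled examples, and those after $i$ with randomly labelled examples. Define a hypothesis as follows. On input $x$, put $(x,\sigma)$ in position $i$, and output $\sigma$ if the test accepts and $1-\sigma$ otherwise.

For fixed $i$, the test accepts with probability $P_i$ when $\sigma$ is correct, and with probability $2P_{i-1}-P_i$ when it is wrong. The expected accuracy is therefore $\frac12+P_i-P_{i-1}$. Averaging over $i$ gives at least $\frac12+\frac1{5N}$.

With probability at least $1/(10N)$, the hypothesis consequently has accuracy at least $\frac12+\frac1{10N}$. Repetition and validation give a weak learner with advantage $1/(20N)$ under every distribution. Boosting (Schapire, 1990) converts any distribution-free weak learner with inverse-polynomial advantage into an efficient PAC learner. It uses the weak learner and its hypotheses only as subroutines, so the whole argument relativises. ∎

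### B.4 Construction of the Oracle

**Theorem 5.1 (restated).** Relative to some oracle, an $S$-secure one-way function exists, and efficient defendability and efficient learnability coincide for evaluatable classes.

*Proof.* Enumerate all tuples $(\mathsf M_e,\Delta_e,R_e,N_e,T_e)$ for $e\ge1$. The first two entries are an oracle evaluator and an oracle defender. The last three are polynomials with positive integer coefficients. At input length $n$, representations have $R_e(n)$ bits and both machines are stopped after $T_e(n)$ steps, with a default output.

Say that tuple $e$ *fails at $n$* relative to an oracle if some attacker causes loss greater than $1/4$, with $\varepsilon=1/N_e(n)$ and $\delta=1/4$. Relative to $\widehat A$, this depends only on $A$ at lengths at most $T_e(n)$.

**The stages.** Start with $A_0=B$ from Lemma B.1, and $\ell_0=0$. At stage $e$, call a set $A'$ *admissible* if it agrees with $A_{e-1}$ at lengths at most $\ell_{e-1}$, and differs from $B$ on at most $2^{-e}S(m)$ strings of each length $m>\ell_{e-1}$.

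- If tuple $e$ fails at some $n$ relative to $\widehat{A'}$ for some admissible $A'$, choose such a pair and take $\ell_e>\max\{\ell_{e-1},T_e(n)\}$. Let $A_e$ agree with $A'$ at lengths at most $\ell_e$, and with $B$ at greater lengths.
- Otherwise put $A_e=A_{e-1}$ and $\ell_e=\ell_{e-1}+1$.

Later stages preserve all lengths up to $\ell_e$, so the sets converge to a set $A$. Each length is changed in at most one stage. By Lemma B.1, $h^A$ is $S$-secure relative to $\widehat A$.

**Defendable classes are learnable.** Take an evaluatable class that is efficiently defendable relative to $\widehat A$, with polynomial $p$. Choose a tuple $e$ describing its evaluator and defender, with $N_e(n)>p(n,4)$ and with $T_e$ bounding their running times. This tuple never fails relative to $\widehat A$.

A failure created at stage $e$ would have been preserved, so that stage took the second branch. Consequently, tuple $e$ never fails for any set that was admissible at stage $e$. Moreover, at every length $m>\ell_{e-1}$, the final set $A$ differs from $B$ on at most $2^{-e-1}S(m)$ strings.

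At input length $n$, write $N=N_e(n)$ and $T=T_e(n)$. Let $\ell$ be the least integer that is at least $\ell_{e-1}$ and satisfies

$$S(\ell+1)>2^{e+2}N^2T.$$

For $m>\ell$ we have $2N^2T<2^{-e-1}S(m)$. Flipping at most $2N^2T$ long strings of $A$ therefore gives a set that was admissible at stage $e$. The hypothesis of Lemma B.2 holds at every length $n$.

It remains to run the survival test in polynomial time. By minimality of $\ell$,

$$S(\ell)\le\max\{S(\ell_{e-1}),\,2^{e+2}N^2T\}=\mathrm{poly}(n),$$

since $e$ and $\ell_{e-1}$ are constants of the class. We can find $\ell$ in polynomial time by evaluating $S$ with a time limit. A helper query padded to polynomial length has access to all short strings.

The search for a certificate uses polynomial space and only short oracle strings. It enumerates $K$ and the at most $NT$ answers to long queries, checks them against each other and against the record, and simulates $\mathsf M_e$. Each helper query made by $\mathsf M_e$ can itself be simulated in polynomial space from the short strings. Polynomially many calls to $H^A$ thus recover the first certificate bit by bit, or show that none exists.

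The survival test therefore runs in polynomial time relative to $\widehat A$. By Lemmas B.2 and B.3, the class is efficiently learnable.

**Learnable classes are defendable.** This is Corollary 5.2 of Christiano et al. (2025), and the following short version of their argument relativises. Run the learner with error and failure probability $\delta/4$, using $M$ examples, and accept if its hypothesis agrees with the supplied model at the given input. A clean input is rejected with probability at most $\delta/2$. A valid backdoor changes an example label with probability at most $M\varepsilon$, so the probability of a valid, accepted backdoor is at most $\delta/2+M\varepsilon$. The loss is at most $\delta$ when $\varepsilon\le\delta/M$. ∎
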